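\documentclass{amsart}
\usepackage{amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Hellinger modulus and estimation of mean reversion]{The Hellinger Modulus and Adaptive Estimation of Mean Reversion for Ornstein-Uhlenbeck Processes Driven by a General Square Integrable L\'evy Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62M05, 62G20; secondary 60G51}

\begin{abstract}
A real stationary Ornstein-Uhlenbeck process is observed at a fixed time step. Its driving L\'evy process is square integrable, not deterministic, and otherwise arbitrary. We determine the local Hellinger modulus of the mean reverting parameter, up to constants that depend on the model. The formula involves the L\'evy triplet and one small ball probability per dyadic scale, and for symmetric jumps the triplet alone. It yields a necessary and sufficient condition for the root-$n$ rate of the method of moments to be optimal. We then construct a single estimator which, in every such model, attains the two-point bound for a sample of size proportional to $n/\log n$. An example shows that the factor $\log n$ cannot be reduced in general, even if the law of the suitably normalized driving process is known.
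\end{abstract}
\maketitle

\section{Introduction}
Let $\lambda>0$ and let $Y$ be the stationary Ornstein-Uhlenbeck (OU) process
\begin{equation}\label{OU}
dY_t=-\lambda Y_t\,dt+dL_{\lambda t},
\end{equation}
where the real L\'evy process $L$ is square integrable and not deterministic. We observe $Y_0,Y_1,\dots,Y_n$. Spiliopoulos \cite{Sp} proved, under an exponential moment condition, that matching autocorrelations estimates $\lambda$ at the rate $n^{-1/2}$. That procedure needs no further knowledge of $L$. We ask how much the sample really says about $\lambda$, and how much of it can be extracted by a procedure that is equally ignorant of $L$.

Our answer is a function $H(t)$, given by the series in Definition \ref{defH}, and its inverse $\delta(u)$. We prove the following, with constants that depend on $\lambda$ and $L$.
\begin{enumerate}
\item The mean squared Hellinger distance from the true transition law to the nearest OU transition law whose parameter differs by at least $t$ is of exact order $H(t)$ as $t\to0$ (Theorem \ref{modulus}). Hence $\delta(c/n)$ is a local minimax lower bound.
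\item One estimator, the same for all models, has error at most $\delta(C\log n/n)$ with probability tending to one (Theorem \ref{adaptive}).
\item The rate $n^{-1/2}$ is optimal if and only if the series $I$ of Definition \ref{defH} converges (Theorem \ref{rootn}).
\item In a certain one-parameter OU family, every estimator misses $\delta(c\log n/n)$ by a power of $n$ along a subsequence, for almost every $\lambda\in[1,2]$ (Theorem \ref{log}). So (2) is sharp as a statement about all L\'evy processes.
\end{enumerate}

The interest in \eqref{OU} goes back to the volatility models of Barndorff-Nielsen and Shephard \cite{BNS}, where $L$ increases. For quantities such as the logarithm of the VIX index, fitted in \cite{Sp}, it is natural to allow jumps of both signs, and this is where the difficulty lies. The most informative steps are the quiet ones, in which all jumps are small. When large jumps can cancel, a quiet step may be impossible to tell from a turbulent one. The formula for $H$ measures this loss at each scale. No regular variation is assumed, and the L\'evy measure may be singular or lacunary.

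Section 2 contains the assumptions and a decomposition of the innovation law. Section 3 bounds Hellinger distances from above. In Section 4 we build the moment conditions that give both the matching lower bound and the estimator. Rates of convergence are proved in Section 5, two classes of models are worked out in Section 6, and Section 7 lists what remains open.

Let us describe the closest earlier work. Kreiss \cite{Kr} constructed adaptive estimators for autoregressions whose innovations have finite Fisher information. For increasing $L$, Jongbloed et al \cite{JMV} and Brockwell et al \cite{BDY} studied the minimum ratio estimator of Davis and McCormick \cite{DM}, whose limit theory assumes regular variation at the end of the support. Mai \cite{Mai} and Masuda \cite{Ma2} treat high frequency data. The use of the Hellinger modulus as a benchmark is due to Le Cam \cite{LC} and Donoho and Liu \cite{DL}, and known densities with power singularities are covered by Ibragimov and Has'minskii \cite{IH}. For independent data with unknown noise, Compton and Valiant \cite{CV} and Compton and Schramm \cite{CS} attain the benchmark up to powers of $\log n$ for mixtures of boundedly many symmetric log-concave laws with a common center. Wang and Gao \cite{WG} attain it up to constants in location models with symmetric unimodal noise of monotone hazard rate. For general symmetric unimodal noise a polynomial loss is unavoidable \cite{CV}. We impose no shape constraint, and derive the structure that we need from \eqref{OU} itself.

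\section{Assumptions and Preliminary Results}
Throughout, $\lambda>0$, $\E L_1^2<\infty$, $L$ is not deterministic and $Y$ is stationary. Any fixed sampling step can be absorbed in $\lambda$. Put
\[
\rho=e^{-\lambda},\qquad Z_s=\frac{1-e^{-\lambda}}{\lambda}L_{\lambda s},\qquad
\varphi_\lambda(s)=\frac{\lambda e^{-\lambda s}}{1-e^{-\lambda}} .
\]
Then $Y_i=\rho Y_{i-1}+\eps_i$, where the $\eps_i$ are independent copies of $\eps=\int_0^1\varphi_\lambda(s)\,dZ_s$. The normalization gives $\int_0^1\varphi_\lambda=1$. We index the models by $(\lambda,Z)$, which is equivalent to indexing them by $(\lambda,L)$. Let $\sigma^2$ and $\nu$ be the Gaussian variance and the L\'evy measure of $Z$. Let $\mu=\mu_\lambda$ be the law of $\eps$, $\pi$ the law of $Y_0$, and $P_{\lambda,Z}(y,\cdot)$ the transition law.

For finite measures, $h^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. This functional is jointly convex and subadditive. Constants, including those hidden in $\lesssim$ and $\asymp$, may depend on $(\lambda,Z)$ unless we say otherwise.

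We use two known results. First, $\pi$ is self-decomposable, and nondegenerate self-decomposable laws are absolutely continuous and unimodal (Sato \cite{Sato}, Theorems 17.5, 27.13 and 53.1). Hence the difference of two independent copies of $Y_0$, being symmetric, unimodal and unbounded, charges every interval. Also, for fixed $Z$ the law $\pi$ is continuous in $\lambda$ in total variation, because weak convergence of unimodal densities to a density implies convergence almost everywhere. Second, $Y$ is $\beta$-mixing (Masuda \cite{Ma}, Theorem 4.3): the total variation distance between the joint law of $(Y_s)_{s\le u}$ and $(Y_s)_{s\ge u+m}$ and the product of their laws tends to $0$ as $m\to\infty$, uniformly in $u$.

The next lemma is a standard consequence of the theory of Hellinger processes.

\begin{lem}\label{path}
Let $P$ and $P'$ be Markov kernels, let $\pi$ be invariant for $P$, and put $d^2=\int h^2(P(y,\cdot),P'(y,\cdot))\pi(dy)$. The laws of the first $n$ steps of the two chains started from $\pi$ are within $\sqrt{2n}\,d+2nd^2$ in total variation.
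\end{lem}
\begin{proof}
Let $\Lambda_i$ be the likelihood ratio after $i$ steps and $T=\min\{i:\Lambda_i>4\}\wedge n$. Under $P$, telescoping gives $1-\E\sqrt{\Lambda_T}\le nd^2$. So the squared Hellinger distance on $\mathfrak F_T$ is at most $2nd^2$, and so is $\PP(T<n)$. It remains to note that $A\cap\{T=n\}\in\mathfrak F_T$ for every $A\in\mathfrak F_n$.
\end{proof}

\begin{defi}\label{defH}
Let $r_k=2^{-k}$ for $k\ge0$ and $\omega(x)=(1+x^2)^{-1/2}$. Put
\begin{gather*}
q_k=\exp\Big\{-\frac{\sigma^2}{2r_k^2}-\int\big(1-\omega(x/r_k)\big)\nu(dx)\Big\},\qquad
c_k=\E Z_1-\int_{|x|>r_k}x\,\nu(dx),\\
M_k=q_k+\PP(|\eps-c_k|\le r_k),\qquad v_k=q_k^2/M_k,\qquad w_k=w_k(t)=\min(1,t^2/r_k^2),
\end{gather*}
and
\begin{equation}\label{H}
H(t)=\inf_{K\ge0}\Big\{\sum_{k<K}w_kv_k+q_K\Big\},\qquad I=\sum_{k\ge0}4^kv_k .
\end{equation}
Finally, $\delta(u)=\sup\{t\in(0,1]:H(t)\le u\}$, with $\sup\emptyset=0$.
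\end{defi}

One may read $q_k$ as the probability that a step is quiet at scale $r_k$. Such a step lands near $c_k$, and $q_k/M_k$ is the share of quiet steps among those that land there.

The function $H$ is even, nondecreasing in $|t|$ and at most $1$. Since $q_k$ decreases and $v_k\le q_k$,
\begin{equation}\label{Hprop}
H(at)\le a^2H(t)\quad(a\ge1),\qquad H(t)\ge w_kv_k\quad(k\ge0).
\end{equation}
In particular $H(t)\gtrsim t^2$ on $[0,1]$. Moreover
\begin{equation}\label{Ifinite}
I<\infty\iff H(t)\asymp t^2\text{ as }t\to0 .
\end{equation}
Indeed, if $I<\infty$ then $q_K\to0$ and $H(t)\le It^2$. If $H(t)\lesssim t^2$, a nearly optimal $K$ in \eqref{H} tends to infinity as $t\to0$, so the partial sums of $I$ are bounded.

If $\sigma>0$, then $I<\infty$. This case is easy and is dealt with inside the proofs of Section 4. \emph{In the rest of this section and in Section 3 we assume $\sigma=0$.}

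\subsection{Record scales}
Put
\[
\bar q_k=\max_{0\le l\le k}2^{-\frac52(k-l)}q_l,\qquad D_k=1+\log(\bar q_k/q_k).
\]
Call $k$ a \emph{record} if $\bar q_k=q_k$. Let $\R$ be the set of records, which contains $0$, and let $k^*$ be the last record not exceeding $k$. Then $\bar q_k=2^{-\frac52(k-k^*)}q_{k^*}$, and $\bar q_k\le\bar q_l\le2^{\frac52(k-l)}\bar q_k$ for $l\le k$. Note also that $q_kD_k^3\lesssim\bar q_k$, and that $D_k=1$ at records.

\begin{lem}
For $0\le l\le k$,
\begin{gather}
\int_{|x|\le r_l}\min(1,x^2/r_k^2)\,\nu(dx)\lesssim D_k+k-l,\qquad
|c_k-c_l|\lesssim r_l(D_k+k-l),\label{act}\\
\int\min\big(|x/r_k|^2,|r_k/x|^{1/8}\big)\,\nu(dx)\lesssim D_k.\label{act2}
\end{gather}
\end{lem}
\begin{proof}
For $l<k$, the function $\omega(x/r_l)-\omega(x/r_k)$ is nonnegative, and it is $\gtrsim\min(1,x^2/r_k^2)$ on $|x|\le r_l$. Its $\nu$-integral is $\log(q_l/q_k)\lesssim D_k+k-l$. This gives the first bound. The case $l=k\ge1$ follows from $l=k-1$, and $k=0$ is trivial. The second bound follows from $|c_k-c_l|\le r_l\,\nu(r_k<|x|\le r_l)$, and \eqref{act2} by summing over dyadic shells.
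\end{proof}

\subsection{The innovation law as a mixture of bumps}
\begin{defi}
A bump of width $w$ is a probability density $u^2$, where $u\ge0$ is supported by an interval of length $w$, is Lipschitz with constant $C_0w^{-3/2}$, and satisfies
\begin{equation}\label{bump}
2u(x)-u(x+t)-u(x-t)\le C_0\min(1,t^2/w^2)\,u(x),\qquad x,t\in\mathbb R .
\end{equation}
Here $C_0$ is a large absolute constant. A point mass counts as a bump of width $0$.
\end{defi}

A uniform law of length $\Lambda$ is a mixture of bumps whose random width satisfies $\PP(W\le r)\lesssim r/\Lambda$. To see this for $(0,1)$, take as nodes the points $2^{-j}$ and $1-2^{-j}$, $j\ge1$. To each node attach the function $u$ that rises from $0$ to $1$ as a quarter of a sine wave over the gap to its left, and falls as a quarter of a cosine wave over the gap to its right. The squares of these functions sum to one. Each satisfies $u''+\kappa^2u\ge0$ as a distribution, with $\kappa=3\pi/(2w)$. Hence $u(x+t)+u(x-t)\ge2u(x)\cos\kappa t$ for $\kappa|t|\le\pi$, which gives \eqref{bump}.

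Let $x=(x_1,x_2,\dots)$ be the jumps of $Z$ on $[0,1]$ in decreasing order of modulus, with ties broken at random and zeros added if needed. They determine $Z_1$. Since $\int_0^1\varphi_\lambda=1$,
\begin{equation}\label{rep}
\eps=Z_1+S,\qquad S=\sum_lx_lV_l,\qquad V_l=\varphi_\lambda(\tau_l)-1,
\end{equation}
where the $\tau_l$ are independent, uniform on $[0,1]$, and independent of $x$. The $V_l$ are bounded and centered. Put $\Sigma_l^2=\sum_{j\ge l}x_j^2$. The use of mixtures of uniform laws below follows Bobkov et al \cite{BCG}.

\begin{lem}\label{group}
Fix $x$ and a set $A$ of indices with norm $s=(\sum_{l\in A}x_l^2)^{1/2}>0$. Then $S_A=\sum_{l\in A}x_lV_l$ has a density $\lesssim1/s$, and it can be drawn from a random bump whose width $W_A$ satisfies
\[
\PP(W_A\le r)\lesssim\min(1,r/s),\qquad \E[|S_A|;W_A\le r]\lesssim\min(s,r).
\]
The constants depend only on a compact subset of $(0,\infty)$ containing $\lambda$. Different $V_l$ may use different values of $\lambda$ from this set.
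\end{lem}
\begin{proof}
The variable $1+V_l$ has the decreasing density $1/(\lambda y)$ on a compact interval. Slicing this density horizontally makes $V_l$ uniform on a random interval, with centered midpoint $a_l$ and length $\ell_l$, where $\PP(\ell_l\le r)\lesssim r^2$. Put $a=\sum_Ax_la_l$ and $\tilde s^2=\sum_Ax_l^2\ell_l^2$. Then $\E|a|^3\lesssim s^3$, and Jensen's inequality gives $\E\tilde s^{-3/2}\lesssim s^{-3/2}$.

Given the intervals, $S_A-a$ is symmetric and log-concave with variance $\tilde s^2/12$, so its density is $\lesssim1/\tilde s$. Slicing again makes it uniform on a centered interval of random length $\Lambda$, and the conditional mean of $1/\Lambda$ is the maximum of the density. Now split this uniform law into bumps. We get $\PP(W_A\le r)\lesssim r\,\E\tilde s^{-1}\lesssim r/s$. Since $|S_A|\le|a|+\Lambda$, H\"older's inequality gives
$\E[|S_A|;W_A\le r]\lesssim r\,\E(|a|/\tilde s)+r\lesssim r$. Finally $\E|S_A|\lesssim s$.
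\end{proof}

Apply the lemma to the four classes $\{g,g+4,\dots\}$, $g=1,\dots,4$. Their norms lie in $[\Sigma_g/2,\Sigma_g]$, and a class of norm zero gets width zero. Select the class with the largest width $W$. Given $x$, the four bumps and the sums over the other three classes, the law of $\eps$ is a bump $u^2$ of width $W$. Set $J=k$ if $r_{k+1}<W\le r_k$ with $k\ge1$, set $J=0$ if $W>1/2$, and set $J=\infty$ if $W=0$.

\begin{lem}\label{tails}
For every $k$, with $i=k^*$,
\[
\PP(J\ge k)\lesssim\bar q_k,\qquad
\E\big[|\eps-c_i|^{7/8};J\ge k\big]\lesssim(1+k-i)\,\bar q_k\,r_i^{7/8}.
\]
\end{lem}
\begin{proof}
We may assume $k\ge1$. Let $G=\prod_{g\le4}\min(1,r_k/\Sigma_g)$. Lemma \ref{group}, the independence of the classes and H\"older's inequality give
\[
\PP(J\ge k\mid x)\lesssim G,\qquad \E[|S|^{7/8};J\ge k\mid x]\lesssim\Sigma_1^{7/8}G .
\]
With $\Omega_j=\prod_l\omega(x_l/r_j)$ we have
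\begin{equation}\label{G}
G\lesssim16^{-k}+\sum_{j\le k}16^{j-k}\Omega_j .
\end{equation}
This is clear if $\Sigma_4>1$. Otherwise take the largest $j\le k$ with $\Sigma_4\le r_j$. Then $G\lesssim16^{j-k}\prod_{g\le3}\min(1,r_j/|x_g|)$, while $\prod_{l\ge4}\omega(x_l/r_j)\ge e^{-1/2}$. Since $\E\Omega_j=q_j$, the first assertion follows.

Under the law with density $\Omega_j/q_j$, the jumps are Poisson with intensity $\omega(x/r_j)\nu(dx)$. By \eqref{act2}, under this law the sum of $|x_l|^{7/8}$ over the jumps of modulus above $r_j$ has mean $O(r_j^{7/8}D_j)$. The rest of $Z_1-c_j$ is the $\nu$-compensated sum of the smaller jumps. Its mean is $O(r_jD_j)$, and its variance, which equals the mean of the sum of their squares, is $O(r_j^2D_j)$. Also $|c_j-c_i|\lesssim\max(r_i,r_j)(D_j+|i-j|)$ by \eqref{act}, and $\max(r_i,r_j)\le2^{k-j}r_i$. Therefore
\[
\E\big[\Omega_j(\Sigma_1+|Z_1-c_i|)^{7/8}\big]\lesssim\bar q_j\,(2^{k-j}r_i)^{7/8}(1+k-i)(1+k-j).
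\]
Insert this in \eqref{G}. The sum converges because $4>\frac52+\frac78$. The first term of \eqref{G} contributes $O(16^{-k}(1+i))$, which is $O(\bar q_kr_i^{7/8})$.
\end{proof}

Let $f_k(y)=\E[u(y)^2;J=k]$, $F_k=f_0+\dots+f_k$ and $N_k(y)=\bar q_k+r_kF_k(y)$. By Lemma \ref{tails}, $f_k\lesssim\bar q_k/r_k$.

\begin{lem}\label{flat}
For all $y,z$ and $l\le k$, with $\tau=2^{l-k}$,
\begin{gather}
\big|\sqrt{r_kF_k(y)}-\sqrt{r_kF_k(z)}\big|\lesssim\sqrt{\bar q_k}\,|y-z|/r_k,\label{lip}\\
N_k(y)\lesssim(1+|y-z|^2/r_k^2)N_k(z),\qquad N_k(y)\asymp\bar q_k+\PP(|\eps-y|\le r_k),\label{N}\\
N_k(y)\lesssim N_l(y),\qquad N_k(y)\lesssim\tau^{-3/4}\bar q_k+\tau^{1/2}N_l(y).\label{two}
\end{gather}
In particular $M_k\asymp N_k(c_k)$ for $k\in\R$.
\end{lem}
\begin{proof}
The number $\sqrt{F_k(y)}$ is the $L^2$ norm of $u(y)1_{\{J\le k\}}$. So the squared Lipschitz constant of $\sqrt{F_k}$ is $\lesssim\sum_{j\le k}\bar q_jr_j^{-3}\lesssim\bar q_kr_k^{-3}$. This is \eqref{lip}, and it implies the first part of \eqref{N}. Averaging over an interval of length $2r_k$ and using $\PP(J>k)\lesssim\bar q_k$ gives the second part, and with it the first part of \eqref{two}. Finally, $f_j\lesssim2^{\frac32(k-j)}\bar q_k/r_k$ for $j\le k$, so $N_k\lesssim2^{\frac32d}\bar q_k+2^{-d}N_{k-d}$. Take $d=\lfloor(k-l)/2\rfloor$.
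\end{proof}

\begin{lem}\label{records}
We have $v_k\lesssim2^{-\frac94(k-k^*)}v_{k^*}$. Consequently $I\asymp\sum_{k\in\R}4^kv_k$ and
\[
H(t)\asymp\inf_{K\ge0}\Big\{\sum_{k\in\R,\,k<K}w_kv_k+\bar q_K\Big\}.
\]
\end{lem}
\begin{proof}
Let $i=k^*$, $\tau=2^{i-k}$ and $\gamma=q_k/q_i\le\tau^{5/2}$. By \eqref{act}, $d=1+|c_k-c_i|/r_i$ is $\lesssim1+\log(1/\gamma)$. Let $C_1$ be large. If $N_i(c_i)\le C_1d^2q_i$, then $v_k\le\gamma q_i\lesssim\gamma d^2v_i\lesssim\tau^{9/4}v_i$. Otherwise \eqref{lip} gives $r_iF_i\gtrsim M_i$ on $[c_k-r_k,c_k+r_k]$. Then $M_k\gtrsim\tau M_i$ and $v_k\lesssim\tau^4v_i$.

Since $w_k\le\tau^{-2}w_i$, this proves the claim on $I$ and the upper bound on $H$. For the lower bound, replace a given $K$ by the first record $K'\ge K$, for which $\bar q_{K'}\le q_K$. If there is no such record, let $K'\to\infty$, so that $\bar q_{K'}\to0$.
\end{proof}

\section{Upper Bounds for Hellinger Distances}
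Changing $\lambda$ with $Z$ fixed both shifts and deforms the transition law. We bound the two effects in turn.

\begin{prop}\label{shift}
For every $t$, $h^2(\mu,\mu(\cdot-t))\lesssim H(t)$.
\end{prop}
\begin{proof}
\emph{Step 1: adding one scale at a time.} Let $\Phi(F)=\int(\sqrt{F(y+t)}-\sqrt{F(y)})^2dy$ and $F_{-1}=0$. Fix $j$ and put $U=\sqrt{F_j}$ and $\gamma=f_j/F_j$, with $0/0=0$. The inequality between the geometric and arithmetic means gives
\[
\sqrt{F_{j-1}(y)F_{j-1}(y+t)}\le U(y)U(y+t)\Big(1-\frac{\gamma(y)+\gamma(y+t)}2\Big).
\]
Therefore
\[
\Phi(F_j)-\Phi(F_{j-1})\le\int\gamma(y)U(y)\big(2U(y)-U(y+t)-U(y-t)\big)dy .
\]
By the Cauchy-Schwarz inequality, $U(y)U(y\pm t)\ge\E[u(y)u(y\pm t);J\le j]$. So \eqref{bump} bounds the last integral by $C\sum_{k\le j}w_k\int f_kf_j/F_j$. Sum over $j<K$ and use $F_j\ge F_k$. By subadditivity and Lemma \ref{tails}, for every $K$,
\begin{equation}\label{tele}
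h^2(\mu,\mu(\cdot-t))\lesssim\sum_{k<K}w_kB_k+\bar q_K,\qquad
B_k=\E\Big[\frac{f_k}{F_k}(\eps);J\ge k\Big].
\end{equation}

\emph{Step 2: the size of $B_k$.} We claim that
\begin{equation}\label{Bk}
B_k\lesssim\sum_{j\in\R,\,j\le k}2^{-\frac{33}{16}(k-j)}v_j .
\end{equation}
As $w_k\le4^{k-j}w_j$, the proposition then follows from \eqref{tele} and Lemma \ref{records}.

Let $i=k^*$. If $i=0$, the bound $B_k\lesssim\bar q_k$ suffices. Otherwise split the line into
\[
A_i=\{|y-c_i|\le4r_i\},\quad A_l=\{2r_l<|y-c_i|\le4r_l\}\ \ (0<l<i),\quad A_0=\{|y-c_i|>2\}.
\]
Put $\kappa=(1+k-i)2^{-\frac52(k-i)}$, $\tau=2^{l-i}$ and $p_l=\tau^{7/8}q_i$. Lemma \ref{tails} gives $\PP(\eps\in A_l,J\ge k)\lesssim\kappa p_l$. By the support property of bumps, $f_k(y)\lesssim r_k^{-1}\PP(J=k,|\eps-y|\le r_k)$. So the same lemma gives $f_k\lesssim\kappa p_l/r_k\lesssim p_l/r_i$ on $A_l$. Hence
\[
B_k\lesssim\kappa\sum_{l\le i}T_l,\qquad T_l=p_l\min\Big\{1,\frac{p_l}{r_i\inf_{A_l}F_l}\Big\}.
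\]

Suppose first that $l\ge1$ and $r_lF_l(c_i)\ge C_1\bar q_l$, with $C_1$ large. By \eqref{lip} and \eqref{two}, $r_l\inf_{A_l}F_l\gtrsim N_l(c_i)\gtrsim M_i$. Thus $T_l\lesssim\tau^{3/4}v_i$.

In all other cases $N_l(c_i)\lesssim\bar q_l$. By \eqref{two}, either $M_i\lesssim\tau^{-3/4}q_i$ or $M_i\lesssim\tau^{1/2}\bar q_l$. The first alternative gives $T_l\le p_l\lesssim\tau^{1/8}v_i$. The second gives
\[
T_l\le\tau^{7/8}\sqrt{v_iM_i}\le\tau^{1/8}v_i+\tau^{13/8}M_i\lesssim\tau^{1/8}v_i+\tau^{17/8}\bar q_l .
\]
To bound the last term, let $j=l^*$. Then $r_jF_j(c_i)\le2^{l-j}r_lF_l(c_i)\lesssim2^{l-j}\bar q_l\le q_j$. So $M_j\lesssim(1+i-j)^2q_j$ by \eqref{N} and \eqref{act}, and therefore
$\bar q_l\lesssim2^{-\frac52(l-j)}(1+i-j)^2v_j$. Summing over $l$ proves \eqref{Bk}, because $\frac52>\frac{17}8>\frac{33}{16}$.
\end{proof}

\begin{prop}\label{deform}
If $Z$ is fixed and $t=|\lambda'-\lambda|>0$ is small, then $h^2(\mu_\lambda,\mu_{\lambda'})\lesssim H(t)$.
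\end{prop}
\begin{proof}
Condition on $x$, and let $h^2$ of two variables refer to their conditional laws. Multiplying \eqref{bump} by $u$ and integrating shows that shifting a bump by $y$ costs $O(\min(1,y^2/w^2))$ in $h^2$. Let $S_A$ be a partial sum in \eqref{rep}. By Lemma \ref{group}, $h^2(S_A,S_A+y)\lesssim|y|/s$ if $A$ has norm $s$. If $A$ contains three disjoint sets of norm at least $s$, the largest of their widths satisfies $\PP(W\le r)\lesssim(r/s)^3$, and so $h^2(S_A,S_A+y)\lesssim y^2/s^2$. This proves the first of the bounds
\begin{equation}\label{cond}
h^2(S,S+y)\lesssim\min\Big(\frac{|y|}{\Sigma_1},\frac{y^2}{\Sigma_4^2}\Big),\qquad
h^2(S,S')\lesssim\min\Big(t,\frac{t^2\Sigma_1}{\Sigma_4}\Big),
\end{equation}
where $S'=\sum x_lV_l'$, $V_l'=\varphi_{\lambda'}(\tau_l)-1$, and a fraction with denominator zero is infinite.

For the second bound we replace $V_l$ by $V_l'$ in seven steps. Four of them treat the classes $\{g,g+4,\dots\}$, $g=4,\dots,7$. Let such a class have norm $s$. The classes starting at $g-1$, $g-2$ and $g-3$ are disjoint from it and have norm at least $s$. The differences $V_l'-V_l$ are independent, centered and $O(t)$. By convexity the step costs $O(t^2s^2/s^2)=O(t^2)$.

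The other three steps treat a single index $l\le3$. The cost is $O(t)$, since this bounds the total variation distance between $V_l$ and $V_l'$. If $\Sigma_4>0$, put $a=\Sigma_4/\Sigma_1$ and split the density of $\tau_l$ as $\chi^2+(1-\chi^2)$, where $\chi(s)=\min(1,s/a,(1-s)/a)_+$. The second part has mass at most $2a$. Using the other three residue classes, it costs $O(at^2x_l^2/\Sigma_4^2)=O(t^2/a)$. The image of the first part under $\varphi_\lambda$ has root density $\chi(\varphi_\lambda^{-1}(y))/\sqrt{\lambda y}$. The derivative of this function in $\lambda$ has squared $L^2$ norm $O(1+\int\chi'^2)=O(1/a)$. So this part also costs $O(t^2/a)$. This proves \eqref{cond}, with constants as in Lemma \ref{group}.

Averaging over $x$ gives
\[
h^2(\mu_\lambda,\mu_{\lambda'})\lesssim t^2\,\E\frac{1+\Sigma_1}{\max(t,\Sigma_4)}
\lesssim t^2+t^2\sum_{r_k\ge t}r_k^{-1}\E[1+\Sigma_1;\Sigma_4\le r_k].
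\]
If $\Sigma_4\le r_k$, at most three jumps have modulus above $r_k$, and the squares of the others sum to at most $4r_k^2$. These two sets of jumps are independent. Let $\Lambda=\nu(|x|>r_k)$. Then $\int_{|x|>r_k}|x|\,d\nu\lesssim1+\Lambda\lesssim D_k+k$, and
\[
\E[1+\Sigma_1;\Sigma_4\le r_k]\lesssim(1+\Lambda)^3\PP(\Sigma_1\le2r_k)\lesssim(1+\Lambda)^3\E\Omega_k\lesssim(1+k)^3\bar q_k .
\]
Let $\Theta=\max_{r_j\ge t}q_jr_j^{-3/2}$. Then $\bar q_j\le\Theta r_j^{3/2}$ whenever $r_j\ge t$, so $h^2(\mu_\lambda,\mu_{\lambda'})\lesssim t^2\Theta$. An index $k$ that attains $\Theta$ is a record, and $F_k\lesssim\sum_{j\le k}\bar q_j/r_j\lesssim\Theta$. Thus $M_k\lesssim r_k\Theta$ and $v_k\gtrsim r_k^2\Theta$. By \eqref{Hprop}, $t^2\Theta\lesssim w_kv_k\le H(t)$.
\end{proof}

\section{Estimation by Multiscale Moments}
We now look for bounded functions whose means detect a shift as well as Proposition \ref{shift} permits. It is essential that they come from a small list that does not depend on the model.

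Fix a smooth probability density $\beta$ supported in $[-1,1]$. For integers $b\ge2$ put $\psi_b(x)=\int e^{\mathrm i(1+y/b)x}\beta(y)\,dy$. This is a Schwartz function with $|\psi_b|\le1$, $|\psi_b'|\le2$ and $|\psi_b(x)|\le Cb/|x|$.

\begin{defi}
For an integer $\ell\ge2$, the class $\mathcal G_\ell$ consists of the functions
\[
g(x)=\sum_{j=1}^p2^{-s_j}\operatorname{Re}\big\{\zeta_j\psi_b(2^{k_j}x-z_j)\big\},\qquad\zeta_j\in\{\pm1,\pm\mathrm i\},
\]
with integers $2\le b\le\ell$, $0=k_1<\dots<k_p\le\ell$, $s_j$ and $z_j$, such that $z_1=0$, $\sum_j2^{-s_j}\le\frac12$ and
\[
s_1+\sum_{j\ge2}\big(|s_j-s_{j-1}|+|z_{j-1}-2^{k_{j-1}-k_j}z_j|\big)\le\ell .
\]
\end{defi}

These classes increase with $\ell$, and $|\mathcal G_\ell|\le e^{C\ell}$ with an absolute $C$. Indeed, there are $e^{O(\ell)}$ integer vectors whose length and $\ell^1$ norm are $O(\ell)$. Given $z_{j-1}$, the number $z_j$ is determined by the integer part of $2^{k_{j-1}-k_j}z_j-z_{j-1}$ and $k_j-k_{j-1}$ binary digits.

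\begin{prop}\label{tests}
There are $c,C>0$ and a positive integer $B^*$ with the following property. For $0<|t|\le1$ one can find $\ell\le C\log(2/H(t))$, $g\in\mathcal G_\ell$, $a\in\mathbb R$, $s\ge e^{-\ell}|t|$ and $B\in\{\frac14,B^*\}$ such that $G(x)=g((x-a)/s)$ satisfies
\begin{equation}\label{signal}
\E G(\eps)-\E G(\eps+ty)-2\E G(\eps)^2\ge cH(t)\qquad\text{for all }y\in[B,2B].
\end{equation}
\end{prop}
\begin{proof}
We treat $t>0$, the other sign being symmetric. Assume first that $\sigma=0$.

\emph{Step 1: one scale.} Let $k\in\R$, let $z_k$ be an integer nearest to $c_k/r_k$, and let $\phi_k$ be the characteristic function of $\eps/r_k-z_k$. With $\Xi(z)=\int_0^1e^{\mathrm iz\varphi_\lambda(s)}ds$ and $y=x/r_k$,
\[
\log\frac{\phi_k(u)}{q_k}=\mathrm iu\Big(\frac{c_k}{r_k}-z_k\Big)+\int\big[\Xi(uy)-\omega(y)-\mathrm iuy1_{\{|y|\le1\}}\big]\nu(dx).
\]
Integration by parts gives $|\Xi(z)|+|\Xi'(z)|\lesssim1/|z|$. So, as a function of $u\in[\frac12,\frac32]$, the integrand has $\frac12$-H\"older norm $\lesssim\min(y^2,|y|^{-1/2})$. By \eqref{act2}, on this interval and uniformly over records,
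\begin{equation}\label{cf}
|\phi_k(u)|\asymp q_k,\qquad|\phi_k(u)-\phi_k(u')|\lesssim q_k|u-u'|^{1/2}.
\end{equation}
Put $\Psi_k(x)=\psi_b(x/r_k-z_k)$ and
\[
\Gamma_k(y)=\E\Psi_k(\eps+r_ky)=\int e^{\mathrm i(1+z/b)y}\phi_k(1+z/b)\beta(z)\,dz .
\]
By \eqref{cf},
\[
\Gamma_k(0)=\phi_k(1)+O(q_kb^{-1/2}),\qquad
\Gamma_k(0)-\Gamma_k(y)=\phi_k(1)(1-e^{\mathrm iy})+O(q_k|y|b^{-1/2}).
\]
Fix $b$ large. Then $|\Gamma_k(y)|\lesssim q_k|y|^{-1/2}$, since $\Gamma_k$ is the Fourier transform of a compactly supported H\"older function. Hence there are $B^*$ and $\zeta_k,\zeta_k'\in\{\pm1,\pm\mathrm i\}$ such that
\begin{equation}\label{one}
\begin{aligned}
\operatorname{Re}\zeta_k(\Gamma_k(0)-\Gamma_k(y))&\gtrsim q_ky&&(0\le y\le\tfrac12),\\
\operatorname{Re}\zeta_k'(\Gamma_k(0)-\Gamma_k(y))&\gtrsim q_k&&(y\ge B^*).
\end{aligned}
\end{equation}
Moreover $\E|\Psi_k(\eps)|\lesssim M_k$, by \eqref{N} and the rapid decay of $\psi_b$.

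\emph{Step 2: choice of scales.} Put $\theta_k=q_k/M_k$ and $a_k=\sqrt{w_k}\,\theta_k$, so that $a_k^2M_k=w_kv_k$. Let $k_0\ge1$ be the first $k$ with $r_k<t$. We find a set $\mathcal S$ of records, either all below $k_0$ or all at least $k_0$, such that
\begin{equation}\label{S}
\sum_{\mathcal S}w_kv_k\gtrsim H(t),\qquad\sum_{\mathcal S}a_k\lesssim1,\qquad
\sum_{l,k\in\mathcal S',\,l\le k}a_la_kM_k\lesssim\sum_{\mathcal S'}w_kv_k\quad(\mathcal S'\subset\mathcal S).
\end{equation}
We give three candidates that have the last two properties.

The first is $\R\cap[0,k_0)$, where $a_k\le t/r_k$ is summable. For records $l<k$ and $\tau=2^{l-k}$, relations \eqref{two}, \eqref{N} and \eqref{act} give $M_k\lesssim\tau^{-3/4}q_k+\tau^{1/4}M_l$. If the first term is the larger, then $a_l\le\tau t/r_k\lesssim\tau^{1/4}a_k$. Otherwise $M_k\lesssim\tau^{1/8}\sqrt{M_lM_k}$. In both cases
\begin{equation}\label{cross}
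a_la_kM_k\lesssim\tau^{1/8}(w_lv_l+w_kv_k),
\end{equation}
which can be summed.

Let $K$ be the first record $k\ge k_0$ with $\theta_k>\eta$, where $\eta$ is a small constant, and let $K=\infty$ if there is none. For records $k_0\le l\le k<K$ we have $F_k\le F_l+C\sum_{j\in\R\cap[l,k]}q_j/r_j$. Evaluating at $c_k$ gives
\[
\frac{M_k}{r_k}\le C(1+k-l)^2\frac{M_l}{r_l}+C\eta\sum_{j\in\R\cap[l,k]}\frac{M_j}{r_j}.
\]
For $\eta$ small, induction on $k$ yields $M_k/r_k\lesssim2^{(k-l)/2}M_l/r_l$, that is,
\begin{equation}\label{geo}
M_k\lesssim2^{-(k-l)/2}M_l .
\end{equation}
So \eqref{cross} holds on $\R\cap[k_0,K)$. The second candidate keeps from this set, for each integer $m\ge0$, only the first $k$ with $\theta_k\in(2^{-m-1},2^{-m}]$. Then $\sum a_k\le2$. Since $v_k=\theta_k^2M_k$, \eqref{geo} shows that a fixed fraction of $\sum_{\R\cap[k_0,K)}v_k$ is retained.

The third candidate is $\{K\}$ if $K<\infty$, and then $v_K\ge\eta\bar q_K$. If $K=\infty$, then $\bar q_k\to0$, either by \eqref{geo} or because $\R$ is finite. By Lemma \ref{records}, one of the candidates also has the first property in \eqref{S}.

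\emph{Step 3: complexity.} Note that $w_kv_k=a_k\sqrt{w_k}\,q_k$. So \eqref{S} survives if we delete every $k$ with $\sqrt{w_k}\,q_k<c_1H(t)$, where $c_1$ is small. For the remaining $k$, the numbers $\sqrt{w_k}$, $q_k$ and $M_k$ lie in $[c_1H(t),2]$. Put $m=\log(2/H(t))$. We claim that $|k-k_0|\lesssim m$ on $\mathcal S$. Below $k_0$ this follows from the bound on $w_k$. From $k_0$ on it follows from \eqref{geo} and from the fact that consecutive records $l<k$ satisfy $q_k\le\bar q_{k-1}\le2^{-\frac52(k-1-l)}$.

For records $l<k$ we have $|z_l-2^{l-k}z_k|\lesssim k-l$ and $M_k\lesssim(1+k-l)^2M_l$. Since $w_k$ and $q_k$ are monotone, the total variation of $\log a_k$ along $\mathcal S$ is $O(m)$. Let $\tilde a_k$ be $c_2a_k$ rounded down to a power of two, and set
\[
G=\sum_{k\in\mathcal S}\tilde a_k\operatorname{Re}(\zeta_k\Psi_k),\qquad B=\tfrac14,
\]
if $\mathcal S$ lies below $k_0$. Otherwise use $\zeta_k'$ and $B=B^*$. For small $c_2$, the function $G$ has the required form with $\ell\lesssim m$, $s=r_{\min\mathcal S}$ and $a=sz_{\min\mathcal S}$. By \eqref{one} and \eqref{S}, for $y\in[B,2B]$,
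\[
\E G(\eps)-\E G(\eps+ty)\gtrsim c_2\sum_{\mathcal S}w_kv_k,\qquad
\E G(\eps)^2\lesssim c_2^2\sum_{\mathcal S}w_kv_k .
\]
A small enough $c_2$ gives \eqref{signal}.

If $\sigma>0$, then $H(t)\asymp t^2$. Relation \eqref{cf} holds for $k=0$, because $\phi_0$ is continuously differentiable and has no zeros. The same construction works with $\mathcal S=\{0\}$.
\end{proof}

We turn $G$ into a moment condition by exchanging two residuals. Similar swaps are used to test independence in Podkopaev et al \cite{PBKR}. Let $(y,y_+)$ and $(\tilde y,\tilde y_+)$ be two transitions, independent given $y$ and $\tilde y$. For a candidate value $\rho'$ and a real $t$, put
\begin{equation}\label{R}
\begin{gathered}
X=G(y_+-\rho'y+ty),\qquad\tilde X=G(\tilde y_+-\rho'\tilde y+ty),\\
R=\frac{2(1+X)}{2+X+\tilde X}\ \text{ if }y-\tilde y\in[B,2B],\qquad R=1\ \text{ otherwise}.
\end{gathered}
\end{equation}
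If $\rho'$ is the true coefficient, then $X$ and $\tilde X$ are conditionally exchangeable. So, whatever the innovation law,
\begin{equation}\label{null}
\E[R\mid y,\tilde y]=1 .
\end{equation}
Suppose instead that the true model is $(\lambda,Z)$, that $t=\rho'-\rho\ne0$, and that $G$ and $B$ come from Proposition \ref{tests}. Then $X=G(\eps)$ and $\tilde X=G(\tilde\eps+t(y-\tilde y))$. When $y-\tilde y\in[B,2B]$ we have $2/R=1+(1+\tilde X)/(1+X)$. Since $1/(1+x)\le1-x+2x^2$ for $|x|\le\frac12$, independence and \eqref{signal} give
\begin{equation}\label{alt}
\E[R^{-1}\mid y,\tilde y]\le\exp\big(-cH(t)1_{\{y-\tilde y\in[B,2B]\}}\big).
\end{equation}

\begin{thm}\label{modulus}
Let $\lambda>0$ and let $Z$ be square integrable and not deterministic. Put
$d^2(\lambda',Z')=\int h^2\big(P_{\lambda,Z}(y,\cdot),P_{\lambda',Z'}(y,\cdot)\big)\pi(dy)$.
There are $c,C,t_0>0$, depending on $(\lambda,Z)$, such that for $0<t\le t_0$,
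\[
cH(t)\le\inf_{|\lambda'-\lambda|\ge t}\ \inf_{Z'}\ d^2(\lambda',Z')\le d^2(\lambda\pm t,Z)\le CH(t).
\]
\end{thm}
\begin{proof}
If $\sigma=0$, Propositions \ref{shift} and \ref{deform} together with \eqref{Hprop} give
\[
d^2(\lambda\pm t,Z)\lesssim\E H(tY_0)+H(t)\le(2+\E Y_0^2)H(t).
\]
If $\sigma>0$, condition on the sizes and times of the jumps. The two transition laws are then normal. The ratio of their variances is $1+O(t)$, and their means differ by $O(t(1+|y|))$ in $L^2$. Hence $d^2\lesssim t^2\lesssim H(t)$.

For the lower bound, let $Q=\pi\otimes P_{\lambda,Z}$, $Q'=\pi\otimes P_{\lambda',Z'}$ and $\rho'=e^{-\lambda'}$. Use $R$ with the shift $\rho'-\rho$. The event $y-\tilde y\in[B,2B]$ has positive probability for both values of $B$. The Cauchy-Schwarz inequality, \eqref{null} and \eqref{alt} give
\[
(1-d^2/2)^2\le\big(\E_{Q\otimes Q}R^{-1}\;\E_{Q'\otimes Q'}R\big)^{1/2}\le1-cH(\rho'-\rho).
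\]
Finally $|\rho'-\rho|\gtrsim t$, and \eqref{Hprop} applies.
\end{proof}

We can now define the estimator. As in \cite{CV,CS}, it discards the candidates that fail some test.

\begin{defi}\label{est}
Let $m=\lfloor n/3\rfloor$ and $\tilde Y_i=Y_{2m+i}$. For $1\le i\le m$, let $R_i$ be \eqref{R} evaluated at $(Y_{i-1},Y_i)$ and $(\tilde Y_{i-1},\tilde Y_i)$, with $G(x)=g((x-a)/s)$. Reject $\rho'\in(0,1)$ if
\[
\sum_{i=1}^m\log R_i>C_*\ell
\]
for some integer $\ell\ge\max(2,\log n)$, $g\in\mathcal G_\ell$, $B\in\{\frac14,1,2,\dots,\ell\}$, $a\in\mathbb R$, $s>0$ and $|t|\le e^\ell s$. Here $C_*$ is a large absolute constant. Let $\hat\rho_n$ be the midpoint between the infimum and the supremum of the values that are not rejected, or $1/2$ if there are none. Put $\hat\lambda_n=-\log\hat\rho_n$.
\end{defi}
By continuity, it is enough to search over rational $a$, $s$ and $t$.

\section{Asymptotic Properties of the Estimators}
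The scale $s$ may have to be smaller than every power of $n$, so a fixed grid does not control the search. We use the quantiles of $\eps$ instead.

\begin{lem}\label{net}
Let $\eps_i,\tilde\eps_i$, $i\le m$, be independent with law $\mu$, let $\ell\ge\max(2,\log n)$ and $N=\lceil e^\ell\rceil$. The tuples $(g,B,a,s,t)$ allowed at level $\ell$ can be divided into at most $e^{C\ell}$ nonrandom classes, with $g$ and $B$ constant on each, so that the following holds with probability at least $1-e^{-\ell}$. For every $A\subset\{1,\dots,m\}$ and all $y_i,\tilde y_i\in[-N,N]$, the sum
\[
\sum_{i\in A}\log\frac{2(1+G(\eps_i+ty_i))}{2+G(\eps_i+ty_i)+G(\tilde\eps_i+t\tilde y_i)}
\]
varies by at most $C\ell$ within each class. The constant $C$ is absolute.
\end{lem}
\begin{proof}
Each $g\in\mathcal G_\ell$ is $N$-Lipschitz, and $|g(x)|=O(1/N)$ for $|x|\ge N^2$. Round $t/s$ to a multiple of $N^{-3}$. Replace $(x-a)/s$ by $T_{a,s}(x)$, obtained by truncating it to $[-2N^2,2N^2]$ and rounding down to a multiple of $N^{-2}$. Each term changes by $O(1/N)$, so the sum changes by $O(1)$.

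Realize the innovations as the quantile function of $\mu$ applied to independent uniform variables. Let $\xi_j$ be the quantile of order $j/N^5$, $0<j<N^5$. The vector $(T_{a,s}(\xi_j))_j$ is determined by the signs of $O(N^9)$ affine functions of $(a,s)$, so it takes $O(N^{18})$ values. Classify the tuples by this vector, by $g$ and $B$, and by the rounded $t/s$.

The function $T_{a,s}$ is nondecreasing and takes at most $4N^4+1$ values. Hence all members of a class give an innovation the same value, unless its uniform variable falls into one of at most $4N^4+2$ intervals of length $N^{-5}$ determined by the class. The number $\mathsf b$ of such innovations satisfies $\E e^{\mathsf b}=O(1)$, since $2m\le N$. Each of them changes the sum by $O(1)$. A union bound over the classes finishes the proof.
\end{proof}

\begin{thm}\label{adaptive}
Let $\lambda>0$ and let $Z$ be square integrable and not deterministic. There are $c,C>0$, depending on $(\lambda,Z)$, such that the following hold.
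\begin{enumerate}
\item With $t_n=\delta(c/n)$, every sequence of estimators $\tilde\lambda_n$ satisfies
\[
\liminf_{n\to\infty}\ \max_{\lambda'\in\{\lambda,\lambda+t_n\}}\PP_{\lambda',Z}\big(|\tilde\lambda_n-\lambda'|\ge t_n/2\big)\ge\tfrac13 .
\]
\item The estimator of Definition \ref{est}, which does not depend on the model, satisfies
\[
\PP_{\lambda,Z}\big(|\hat\lambda_n-\lambda|\le\delta(C\log n/n)\big)\to1 .
\]
\end{enumerate}
\end{thm}
\begin{proof}
(1) We may assume $t_n>0$. Then $H(t_n)\le c/n$, because $H$ is continuous on $(0,\infty)$ by \eqref{Hprop}. Also $t_n\to0$. By Theorem \ref{modulus}, Lemma \ref{path} and the continuity of $\pi$, the two laws of the sample are eventually within $1/3$ in total variation if $c$ is small. The two-point argument gives the claim.

(2) By $\beta$-mixing we may take $(Y_i)_{i\le m}$ and $(\tilde Y_i)_{i\le m}$ to be independent.

First let $\rho'=\rho$. With probability tending to one $\max_{i\le m}|Y_i|\le n$, and then Lemma \ref{net} applies with $y_i=\tilde y_i=Y_{i-1}$. Pick one tuple in each class. By \eqref{null}, its product $\prod_iR_i$ has mean one. Markov's inequality and a union bound show that, for a large absolute $C_*$, rejection at level $\ell$ has probability at most $2e^{-\ell}$ on this event. Summing over $\ell\ge\log n$, we see that $\rho$ is retained with probability tending to one.

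Now consider all $\rho'\ne\rho$ such that $t=\rho'-\rho$ satisfies $H(t)>C_1\log n/n$, where $C_1\ge1$. Their tuples from Proposition \ref{tests} are all allowed at one level $\ell\le C_2\log n$, and $C_2$ does not depend on $C_1$. Apply Lemma \ref{net} with $y_i=0$, $\tilde y_i=Y_{i-1}-\tilde Y_{i-1}$ and $A=\{i:\tilde y_i\in[B,2B]\}$. Pick one of these tuples in each class that contains any. By \eqref{alt}, $e^{cH(t)|A|}\prod_iR_i^{-1}$ has mean at most one for the chosen tuple. By the ergodic theorem, $|A|\ge c'n$ for both values of $B$, with probability tending to one. A union bound now shows that, with probability tending to one and for all these $\rho'$ at once,
\[
\sum_i\log R_i\ge cc'C_1\log n-C\ell .
\]
For large $C_1$ they are all rejected. Thus $|\hat\rho_n-\rho|\le\delta(C_1\log n/n)$. Passing to $\lambda$ costs a constant factor, which \eqref{Hprop} absorbs in $C$.
\end{proof}

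\begin{thm}\label{rootn}
Let $\lambda>0$ and let $Z$ be square integrable and not deterministic.
\begin{enumerate}
\item If $I<\infty$, no estimator has error $o_P(n^{-1/2})$ uniformly in a neighborhood of $\lambda$, even when the law of $Z$ is known.
\item There is one estimator whose error is $o_P(n^{-1/2})$ in every model with $I=\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
Part (1) follows from \eqref{Ifinite} and Theorem \ref{adaptive}(1).

For (2) we use a one-step correction in the manner of Stone \cite{St} and Kreiss \cite{Kr}. Here $\sigma=0$. Take $t=r_K$ and the first candidate set in the proof of Proposition \ref{tests}, without deleting anything. Letting $y\downarrow0$ in \eqref{one} shows that the resulting function satisfies
\[
\frac{\E G(\eps)^2}{(\E G'(\eps))^2}\lesssim\Big(\sum_{k\in\R,\,k\le K}4^kv_k\Big)^{-1}.
\]
By Lemma \ref{records} this tends to $0$ as $K\to\infty$. All such functions belong to a countable list $G_1,G_2,\dots$ of Schwartz functions that does not depend on the model.

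Let $\tilde\rho$ be the lag one autocorrelation of the first half of the sample. The martingale central limit theorem gives $\tilde\rho-\rho=O_P(n^{-1/2})$. Put $\hat\eps_i=Y_i-\tilde\rho Y_{i-1}$, and let $\mathbb A$ denote averaging over the residuals of the first half. Among the $G_j$ with $j\le\log n$ and $\|G_j\|_{C^2}\le\log n$, let $G$ minimize $(\mathbb AG^2+n^{-1/4})/(\mathbb AG')^2$. These averages are uniformly within $O_P(n^{-1/2}\log^3n)$ of the integrals $\mu(G^2)$ and $\mu(G')$. So the minimum tends to $0$ in probability. It follows that $|\mathbb AG'|\ge n^{-1/8}$ with probability tending to one, and that $\mu(G')/\mathbb AG'\to1$ and $\mu(G^2)/\mu(G')^2\to0$ in probability.

On the second half, let $U_i$ be $\arctan Y_{i-1}$ minus its average there. With sums over the second half, set
\[
\check\rho=\tilde\rho+\frac{\sum U_iG(\hat\eps_i)}{\mathbb AG'\,\sum U_iY_{i-1}} .
\]
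The average of $U_iY_{i-1}$ tends to $\operatorname{cov}(\arctan Y_0,Y_0)>0$. Since $G$ is determined by the first half, Taylor's formula and the variance bound for martingales give
\[
\sum U_iG(\hat\eps_i)=-(\tilde\rho-\rho)\mu(G')\sum U_iY_{i-1}+O_P\big(\sqrt{n\mu(G^2)}\big)+O_P(\log n).
\]
Hence $\check\rho-\rho=o_P(n^{-1/2})$, and the same holds for $-\log\check\rho-\lambda$.
\end{proof}

\section{Modeling Examples}
\subsection{Symmetric jumps and the variance gamma OU model}
For symmetric jumps the small ball probability can be eliminated.

\begin{prop}\label{sym}
If $\nu$ is symmetric, replacing $M_k$ by $\tilde M_k=\sum_{j\le k}2^{j-k}q_j$ changes $H$ on $(0,1]$ and $I$ by bounded factors. Hence the rate $n^{-1/2}$ is optimal, in the sense of Theorem \ref{rootn}, if and only if
\[
\sum_{k\ge0}\frac{8^kq_k^2}{\sum_{j\le k}2^jq_j}<\infty .
\]
\end{prop}
\begin{proof}
If $\sigma>0$, both series converge and both versions of $H$ are of order $t^2$. Let $\sigma=0$ and $k\in\R$. Then
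\[
M_k\lesssim\sum_{j\le k}2^{j-k}\bar q_j\asymp\sum_{j\in\R,\,j\le k}2^{j-k}q_j\asymp\tilde M_k .
\]
Here $c_k=\E Z_1$, and $\eps-c_k$ has a positive characteristic function $\phi$. The Fourier transform of $(1-|x|/r_k)_+$ is nonnegative. So Parseval's identity gives $M_k\gtrsim r_k\int_0^{1/r_k}\phi$, which is $\gtrsim\tilde M_k$ by \eqref{cf}. For general $k$ and $i=k^*$ we have $q_k^2/\tilde M_k\le16^{i-k}q_i^2/\tilde M_i$. Thus the reduction to records in Lemma \ref{records} applies to the modified series too.
\end{proof}

Let $L$ have no Gaussian part and L\'evy density $ae^{-|x|}/|x|$, and put $\alpha=2a\lambda$. Then $q_k\asymp2^{-\alpha k}$, and Proposition \ref{sym} gives the following orders. The exponents are those familiar from location families with a pole or a cusp \cite{IH}.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}
\hline
 & $H(t)$ & $\delta(1/n)$\\ \hline
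$0<\alpha<1$ & $t^\alpha$ & $n^{-1/\alpha}$\\ \hline
$\alpha=1$ & $t/\log(1/t)$ & $n^{-1}\log n$\\ \hline
$1<\alpha<3/2$ & $t^{2\alpha-1}$ & $n^{-1/(2\alpha-1)}$\\ \hline
$\alpha=3/2$ & $t^2\log(1/t)$ & $(n\log n)^{-1/2}$\\ \hline
$\alpha>3/2$ & $t^2$ & $n^{-1/2}$\\ \hline
\end{tabular}
\end{center}

\begin{rem}
The signs of the jumps matter. Making every jump positive leaves $q_k$ unchanged. But then \eqref{act2} gives $\E e^{-(\eps-c_k)/r_k}\lesssim q_k$ at records, so that $v_k\asymp q_k$ there. The threshold for the root-$n$ rate moves from $\alpha=3/2$ to $\alpha=2$.
\end{rem}

\subsection{A lacunary model in which the logarithm is needed}
In the next model the quiet steps form a narrow spike on a flat background. The spike can be confirmed if its position is given, but it cannot be found. The proof uses the second moment method of signal detection, see Ingster and Suslina \cite{IS}.

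\begin{thm}\label{log}
There are a symmetric L\'evy process $Z$ with bounded jumps and a constant $c>0$ with the following property. For every sequence of estimators $\tilde\lambda_n$, which may depend on the law of $Z$, and for almost every $\lambda\in[1,2]$,
\[
\limsup_{n\to\infty}\PP_{\lambda,Z}\big(|\tilde\lambda_n-\lambda|>n^{1/25}\,\delta(c\log n/n)\big)=1 ,
\]
where $\delta$ is computed at $(\lambda,Z)$.
\end{thm}
\begin{proof}
All constants in this proof are uniform in $\lambda\in[1,2]$ and do not depend on the small number $\vartheta>0$, which is fixed in Step 4.

\emph{Step 1: construction.} Let $Z$ be centered, with $\sigma=0$ and
\[
\nu=\sum_{j\ge0}\frac{K_j}2(\delta_{a_j}+\delta_{-a_j}),\qquad a_j=s_j/\sqrt{K_j},
\]
where $\delta_a$ is a point mass. We call the $j$th term stage $j$. Let $K_0=s_0=1$ and let $s_1$ be a small absolute constant. For $j\ge1$, given $s_j$, choose $K_j$ and put
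\[
p_j=e^{-(K_0+\dots+K_j)},\qquad n_j=\lceil p_j^{-5/4}\rceil,\qquad s_{j+1}=\frac{n_jp_j^2}{\vartheta\log n_j}.
\]
We take $K_j$ so large that $K_j\ge\max(K_{j-1},n_{j-1},j\log(1/s_j))$ with $n_0=1$, that $s_{j+1}\le s_j/2$, and that $p_j/s_{j+1}\le2^{-j}$. Write $n=n_j$, $p=p_j$ and $s=s_{j+1}$, and let $j\to\infty$. Then $p\sim n^{-0.8}$, $a_j=n^{-o(1)}$, and eventually $p\le s\le n^{-0.6}$.

Decompose $\mu_\lambda=(1-p)f_\lambda+p\gamma_\lambda$, according to whether or not the stages $0,\dots,j$ produce a jump. Apply Lemma \ref{group} to the first stage that has a jump. Since $\E[N^{-1/2};N\ge1]\lesssim K^{-1/2}$ for a Poisson variable $N$ of mean $K$, the density $f_\lambda$ is at most $C(1+1/s_1+\sum_{i\ge1}p_i/s_{i+1})\le C'$. Also $f_\lambda\ge c_0>0$ on $[-\frac14,\frac14]$. Indeed, with a fixed probability stage $0$ has exactly two jumps, of opposite signs. They contribute a density bounded below on $[-\frac12,\frac12]$, and the other stages contribute at most $\frac14$ in modulus with probability at least $\frac12$.

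\emph{Step 2: the modulus.} Take $k$ with $r_k\le s<2r_k$. Then
$q_k\ge p\exp(-\sum_{i>j}s_i^2/(2r_k^2))\gtrsim p$ and $\PP(|\eps|\le r_k)\lesssim s$. So $H(s)\ge v_k\gtrsim p^2/s=\vartheta\log n/n$. For $c$ a small multiple of $\vartheta$,
\begin{equation}\label{small}
\delta(c\log n/n)\le s\le n^{-0.6}.
\end{equation}

\emph{Step 3: a simpler chain.} Divide $[1,2]$ into $\lceil n^{0.55}\rceil$ equal blocks, and each block into $\lceil n^{0.01}\rceil$ equal cells. Fix a block with left end $\lambda_0$ and put $\rho_0=e^{-\lambda_0}$. Let $\mathbb Q$ be the chain with kernel $f_{\lambda_0}(\cdot-\rho_0y)$, started from the stationary law of the model $(\lambda_0,Z)$.

Let $\tilde\gamma_\lambda$ be $\gamma_\lambda$ conditioned on two events: stage $j+1$ has at least $K_{j+1}/2$ jumps, and the value has modulus at most $n^{-0.59}$. By Bernstein's inequality they fail with probability $O(1/n)$. By Lemma \ref{group}, $\tilde\gamma_\lambda$ has a density at most $C/s$. For $\lambda$ in the block, let $\mathbb Q_\lambda$ start like $\mathbb Q$ and use the kernel
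\begin{equation}\label{kernel}
(1-p)f_{\lambda_0}(\cdot-\rho_0y)+p\tilde\gamma_\lambda(\cdot-\rho y)
\end{equation}
if $n^{-0.01}\le|y|\le n^{1/2}$, and the kernel of $\mathbb Q$ otherwise. Whenever $|y|\le n^{1/2}$, the spike in \eqref{kernel} lies where $f_{\lambda_0}(\cdot-\rho_0y)\ge c_0$.

We bound the squared Hellinger distance from the true kernel to that of $\mathbb Q_\lambda$, averaged over $\pi$. Let $\Delta=n^{-0.55}$. If the stages $0,\dots,j$ have at least four jumps, then $\Sigma_4\ge a_j$. They have between one and three jumps with probability $pn^{o(1)}$, and then $\Sigma_1\ge a_j$. So by \eqref{cond}, replacing $f_\lambda(\cdot-\rho y)$ by $f_{\lambda_0}(\cdot-\rho_0y)$ costs $n^{o(1)}(\Delta^2+p\Delta)$. Replacing $\gamma_\lambda$ by $\tilde\gamma_\lambda$ costs $O(p/n)$, and so does removing the spike for $|y|>n^{1/2}$. For $|y|<n^{-0.01}$, removing the spike costs at most the chi-square distance, which is $O(p^2/s)=O(\log n/n)$. This set has $\pi$-measure $O(n^{-0.01}+p)$, because $f_\lambda$ is bounded.

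The total is $o(1/n)$. By Lemma \ref{path} and the uniform continuity of $\pi$ on $[1,2]$, the laws of the sample under $\PP_{\lambda,Z}$ and $\mathbb Q_\lambda$ are uniformly within $o(1)$ in total variation.

\emph{Step 4: the cells cannot be told apart.} Let $\Lambda_\lambda=d\mathbb Q_\lambda/d\mathbb Q$. Under $\mathbb Q$, the product of the one-step likelihood ratios for $\lambda$ and $\lambda'$ has conditional mean $1$ or
\[
1-p^2+p^2\int\frac{\tilde\gamma_\lambda(z-\rho y)\tilde\gamma_{\lambda'}(z-\rho'y)}{f_{\lambda_0}(z-\rho_0y)}\,dz\le1+\frac{Cp^2}s .
\]
If $|\lambda-\lambda'|>n^{-0.57}$, the spikes are disjoint, since their centers are at distance $\gtrsim n^{-0.58}$. The mean is then at most $1$. For $\lambda$ and $\lambda'$ independent and uniform on one cell, it follows that
\[
\E\,\E_{\mathbb Q}\Lambda_\lambda\Lambda_{\lambda'}\le1+Cn^{-0.01}e^{Cnp^2/s}=1+Cn^{C\vartheta-0.01}.
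\]
Fix $\vartheta$ so that this tends to $1$. Then, uniformly over the cells of the block, the mixture of the true laws over the cell is within $o(1)$ of $\mathbb Q$ in total variation.

Any estimate lies within $n^{-0.56}$ of only $O(1)$ of the $\lceil n^{0.01}\rceil$ cells. Averaging over cells and blocks gives
\[
\int_1^2\PP_{\lambda,Z}\big(|\tilde\lambda_{n_j}-\lambda|\le n_j^{-0.56}\big)\,d\lambda\to0 .
\]
Fatou's lemma and \eqref{small} complete the proof.
\end{proof}

\section{Discussion and Future Work}
For every nondeterministic square integrable driving process, we have found the order of the Hellinger modulus of $\lambda$ at a fixed sampling step. The method of moments has the optimal rate exactly when $I<\infty$. Multiscale moment conditions reach the two-point bound for $cn/\log n$ observations in every model, and no smaller order of loss works for all models.

Some questions remain. For a particular $Z$ with $I=\infty$, we do not decide where between $\delta(c/n)$ and $\delta(C\log n/n)$ the best attainable error lies. We expect that the logarithm can be removed when $\nu$ varies regularly at the origin. Our constants depend on the model, and we make no claim that $\hat\lambda_n$ can be computed quickly. It would also be of interest to treat infinite variance, where large values of $Y_{i-1}$ carry additional information, and the coupled two dimensional model proposed in \cite{Sp}, where a step may be quiet in one direction only.

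\end{document}
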